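\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\tO}{\widetilde{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Regret}{\mathrm{R}_T}
\newcommand{\Rate}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Online Learning with a Hidden Sparse Dictionary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider prediction with expert advice in the sparse dictionary model of \citet{cohen2017}: the loss sequence of every expert is, up to an error $\epsilon$, a combination of $k$ atoms from an unknown dictionary. When the dictionary is overcomplete and the experts are sufficiently many, the known regret bounds are linear in the horizon $T$. We show that the minimax regret in this case is $\widetilde\Theta(T^{k/(k+1)}+\epsilon T)$, however large the dictionary and the set of experts may be. The rate is attained by a polynomial-time algorithm that knows none of the parameters of the dictionary. The upper bound rests on the sunflower lemma, and the lower bound on a data structure for prefix sums.

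For exact representations we also determine the minimax regret, up to logarithmic factors, for every number of atoms and every number of experts. We conclude with applications to experts with common factors and to codes that are only compressible.
\end{abstract}

\section{Introduction}

In \emph{prediction with expert advice}, a learner faces an environment for $T$ rounds. In round $t$ the learner picks a distribution $p_t$ over $K$ experts, and the environment then reveals a vector of losses $\ell_t\in[-1,1]^K$. Performance is measured by the regret
\[
\Regret=\sum_{t=1}^T\ip{p_t}{\ell_t}-\min_{i\in[K]}\sum_{t=1}^T\ell_t(i)~.
\]
A regret of $O(\sqrt{T\log K})$ is always achievable, and linear regret is unavoidable once $K\ge 2^T$. To learn with so many experts one needs structure in the $T\times K$ matrix $L$ of losses.

\citet[Section 5.3]{cohen2017} proposed a structure borrowed from sparse coding. They assume that $L$ is entrywise $\epsilon$-close to a product $DV$. The \emph{dictionary} $D$ has $n$ columns, called atoms, and its rows have $1$-norm at most $1$. Each column of $V$, the \emph{code} of an expert, has at most $k$ nonzero entries, all in $[-1,1]$. Both factors are hidden and adversarial. One may think of funds that each hold $k$ undisclosed positions in a very large market, and of an investor who sees only the returns of the funds.

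For this model they give the bound $\tO(\epsilon T+(2n/\epsilon)^k+\sqrt{(2n/\epsilon)^kT})$. The model expressly allows overcomplete dictionaries, with $n\ge T$, but the bound is already vacuous at $n=T^{1/k}$. Algorithms for low rank experts give $\tO(\sqrt{nT})$ when $\epsilon=0$ \citep{koren2017}, which is vacuous at $n=T$. This suggests a question:
\begin{center}
\emph{Is sparsity enough for sublinear regret when there is no bound on the size of the dictionary?}
\end{center}
There is reason for doubt. Even for $k=1$, the matrix $L$ can have rank $T$ and $T$ well separated columns, and the worst-case regret grows polynomially with each of these two quantities \citep{gofer2013,hazan2016}.

\subsection{Our contributions}

The answer is positive. With no restriction on $n$ and $K$, the minimax regret is
\[
\widetilde\Theta\big(T^{k/(k+1)}+\epsilon T\big)~.
\]
For exact representations this is $T^{1/2}$ with one atom per expert, $T^{2/3}$ with two, $T^{3/4}$ with three, and so on. A learner who is shown the codes has regret $O(\sqrt{kT})$, so hiding them moves the sparsity into the exponent. Our algorithm runs in time polynomial in $K$ and $T$, adapts to the best factorization in hindsight, and never computes a factorization.

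We also find the dependence on $n$ and $K$. For $\epsilon=0$ they enter only through $m=\min\{T,n,\log_2K\}$. Up to logarithmic factors, the minimax regret is $\sqrt T$ for $k=1$, and for $k\ge2$ it is
\[
\begin{cases}
m^{1/2-1/k}\sqrt T & \text{if } m\le T^{k/(k+2)},\\
m & \text{if } T^{k/(k+2)}\le m\le T^{k/(k+1)},\\
T^{k/(k+1)} & \text{if } m\ge T^{k/(k+1)}.
\end{cases}
\]
The better of Exponential Weights and the low rank bound gives $\sqrt{mT}$. All these results extend to dictionaries whose rows are bounded in the $\alpha$-norm, with $\alpha k$ in place of $k$.

The upper bound comes from the following observation. Among roughly $r^k$ supports of size $k$ there are $r$ that form a sunflower. Averaging the corresponding experts shrinks the contribution of the petals to $1/r$, and what remains lies in a space of dimension at most $k$. So although the experts have no low-dimensional structure, suitable mixtures of them do.

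\subsection{Related work}

\paragraph{Experts with hidden structure.}
\citet{gofer2013} study experts that fall into a few unknown clusters; see also \citet{wu2021}. \citet{cohen2017} bound the regret by the covering number of $L$, and their dictionary bound is a corollary. \citet{hazan2016} introduced low rank experts, and \citet{koren2017} improved the dependence on the rank. \citet{foster2017} treat a supervised variant, in which the advice is seen before predicting. We know of no earlier sublinear bound for the sparse dictionary model that is free of both $n$ and $K$.

\paragraph{Other forms of sparsity.}
\citet{kwon2016} and \citet{barman2018} consider sparse loss vectors. Here $\ell_t$ may be dense, since an atom can be shared by any number of experts. \citet{zhang2023} represent a moving comparator sparsely in a dictionary that is given to the learner.

\paragraph{Learning from consistent hypotheses.}
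\citet{assos2023} predict with mixtures over a growing pool of hypotheses, and bound the size of the pool through the threshold patterns that it would have to contain. \citet{kozachinskiy2024} take majority votes over the last $2^j$ hypotheses of such a pool. Our tracking procedure builds on both ideas. Describing a comparator by the rounds in which a procedure errs on it goes back to \citet{bendavid2009}.

\paragraph{Chaining.}
Trees of Exponential Weights instances were used by \citet{gaillard2015} and \citet{cesabianchi2017}. We let the tree grow with the data, and we add a quadratic correction to the losses in the manner of \citet{cesabianchi2007} and \citet{steinhardt2014}.

\paragraph{Lower bounds.}
Our environments eliminate half of the surviving experts at a time, as in \citet{gofer2013} and \citet[Section 5.4]{cohen2017}. To fit the eliminations into a sparse dictionary we use the standard tree for maintaining prefix sums, a problem studied by \citet{fredman1982}.

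\section{Preliminaries and Main Results}

We first define the model and collect the tools that we need, and then state the results. Throughout, $T,K\ge2$. The notation $\tO$ hides a factor $c\log^cT$, where $c$ is an absolute constant. In particular, nothing hidden depends on $k$, $n$ or $K$.

\subsection{Sparse dictionaries}

Fix $\alpha\in[1,\infty)$. The model of \citet{cohen2017} is the case $\alpha=1$.

\begin{definition}
Let $k,n\ge1$ be integers and $\epsilon\in[0,1]$. A loss matrix $L\in[-1,1]^{T\times K}$ is \emph{$(k,n,\epsilon)$-sparse} if there are $d_1,\dots,d_T\in\R^n$ with $\|d_t\|_\alpha\le1$, and $v_1,\dots,v_K\in[-1,1]^n$ with at most $k$ nonzero entries each, such that
\[
|\ell_t(i)-\ip{d_t}{v_i}|\le\epsilon\qquad\text{for all }t\in[T],~i\in[K]~.
\]
\end{definition}

We write
\[
\kappa=\alpha k~,\qquad \Lambda=\lceil6\log_2T\rceil~,\qquad\Gamma=\Lambda^{11}~.
\]
Our upper bounds are trivial for bounded $T$, so in proving them we assume $T\ge300$.

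\subsection{Sunflowers and triangular systems}

A \emph{sunflower} with $P$ petals is a family of $P$ distinct sets whose pairwise intersections all equal one set, the \emph{core}.

\begin{lemma}[\citealp{erdos1960}]\label{lem:sunflower}
Let $P\ge2$. Every family of more than $k!\,(P-1)^k$ distinct sets, each of size at most $k$, contains a sunflower with $P$ petals.
\end{lemma}

The next two lemmas are forms of the usual determinant argument. The second is essentially the bound of \citet{russo2013} on the eluder dimension of linear functions. Both are proved in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:det}
Let $z_1,\dots,z_N\in[-2,2]^h$ with $N\le T$, let $\lambda\ge4T^{-4}$, and set $A_a=\lambda I+\sum_{b\le a}z_bz_b^\top$. Then fewer than $h\Lambda$ indices $a$ satisfy $z_a^\top A_{a-1}^{-1}z_a\ge1$.
\end{lemma}

\begin{lemma}\label{lem:tri}
Let $h,N\in[T]$ and $\sigma\ge1/T$. Suppose that $w_1,\dots,w_N\in[-1,1]^h$ and $c_1,\dots,c_N\in[-2,2]^h$ satisfy
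\[
\ip{w_a}{c_a}\ge\frac\sigma6\quad\text{for all }a~,\qquad
|\ip{w_a}{c_b}|\le\frac{\sigma}{9\sqrt{h\Lambda}}\quad\text{for all }a<b~.
\]
Then $N<h\Lambda$.
\end{lemma}

A \emph{dyadic interval} is a set $\{a2^j+1,\dots,(a+1)2^j\}$ with integers $a,j\ge0$. Every interval in $[T]$ is a disjoint union of dyadic intervals with at most two of each length, and hence of at most $\Lambda$ dyadic intervals.

\subsection{Main results}

Our first result is a bound that involves neither the size of the dictionary nor the number of experts.

\begin{theorem}\label{thm:main}
There is an algorithm, described in Sections~\ref{sec:alg} and~\ref{sec:tune}, that is given only $T$ and $K$, runs in time polynomial in $T$ and $K$, and on every $(k,n,\epsilon)$-sparse loss matrix has regret
\[
\Regret=\tO\big(T^{\kappa/(\kappa+1)}+\epsilon T\big)~.
\]
\end{theorem}

The distributions $p_t$ are deterministic functions of the past losses, so the guarantee also holds against adaptive environments. To describe the role of $n$ and $K$, let $m=\min\{T,n,\log_2K\}$ and
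\[
\Rate=\sqrt T+\min\big\{m,~T^{\kappa/(\kappa+1)}+\epsilon T\big\}+\big(m^{-1/\kappa}+\epsilon\big)\sqrt{mT}~.
\]

\begin{theorem}\label{thm:refined}
Suppose that $\epsilon=0$ or that $n\ge\min\{T,\log_2K\}$. Then the same algorithm has regret $\tO(\Rate)$ on every $(k,n,\epsilon)$-sparse loss matrix.
\end{theorem}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for all values of the parameters and every learner, some $(k,n,\epsilon)$-sparse loss matrix forces an expected regret of at least $c\,\Rate/\min\{k,\log_2T\}$.
\end{theorem}

If $n\ge T$ and $K\ge2^T$, then $\Rate=\Theta(T^{\kappa/(\kappa+1)}+\epsilon T)$. Thus Theorem~\ref{thm:main} is tight up to logarithmic factors, for every $k$ and $\epsilon$.

\section{Algorithm}\label{sec:alg}

The algorithm has two parts. A \emph{tracker} imitates one given expert by mixtures of experts, while being told very little about its target. Since it is told so little, many targets lead to the same behavior. The second part exploits this to compete with the trackers of all the experts at once.

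We round every loss to the nearest point of $Y=[-1,1]\cap T^{-3}\mathbb Z$, and in this section and the next $\ell_t$ denotes the rounded losses. Rounding changes the regret by at most $1$, and it replaces the error $\epsilon$ of a sparse representation by at most $\epsilon'=\epsilon+T^{-3}$.

\subsection{Tracking one expert}

The tracker is given in Algorithm~\ref{alg:track}. It builds a list $x_1,x_2,\dots$ of experts, each of which agrees with the target on all the mistakes made before it was chosen. Whenever a dyadic interval $B$ of the list is complete, the tracker \emph{tests} $B$: it searches, by least squares, for a mixture over $B$ that imitates the target, and it gives up after $4|B|\Lambda$ mistakes. The procedure stops when the $T$ rounds are over.

\begin{algorithm}[ht]
\caption{Tracker}\label{alg:track}
\begin{algorithmic}
\STATE \textbf{Parameters}: target expert $i$, accuracy $\sigma\in[1/T,1]$.
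\FOR{$s=1,2,\dots$}
\STATE Let $x_s$ be the first expert in $[K]$ with $\ell_t(x_s)=\ell_t(i)$ for every mistake $t$ so far.
\FOR{each dyadic interval $B$ with $\max B=s$, shortest first}
\STATE Let $Z$ be the empty list.
\WHILE{$|Z|<4|B|\Lambda$}
\STATE Let $q$ minimize $\sigma^2\|q\|_2^2+\sum_{z\in Z}\ip qz^2$ over the distributions on $B$.
\STATE In the next round $t$, play $x_b$ with probability $q(b)$. Let $z=(\ell_t(x_b)-\ell_t(i))_{b\in B}$.
\STATE If $|\ip qz|>\sigma$, declare round $t$ a \emph{mistake} and append $z$ to $Z$.
\ENDWHILE
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

The expert $x_s$ always exists, because $i$ itself qualifies. The following bound is the only place where we use sparsity.

\begin{lemma}\label{lem:mistakes}
Let the loss matrix, before rounding, be $(k,n,\epsilon)$-sparse. If $\sigma\ge\Gamma\epsilon$, then Algorithm~\ref{alg:track} makes at most $(\Gamma/\sigma)^\kappa$ mistakes. If $\epsilon=0$, then it also makes at most $n\Lambda^3$ mistakes.
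\end{lemma}

\subsection{Analysis of the tracker}

We first show that a completed test separates the whole interval from the target.

\begin{lemma}\label{lem:cert}
If the test of $B$ is completed, then there are numbers $\lambda_t$, indexed by the mistakes of this test, such that $\sum_t|\lambda_t|\le1$ and
\[
\sum_t\lambda_t\big(\ell_t(x_b)-\ell_t(i)\big)\ge\sigma/2\qquad\text{for all }b\in B~.
\]
\end{lemma}

\begin{proof}
Let $z_1,\dots,z_N$ be the final list, so that $N=4|B|\Lambda\le T$. Put $A_a=\sigma^2I+\sum_{b\le a}z_bz_b^\top$, and let $F_a$ be the minimum of $q^\top A_aq$ over the distributions $q$ on $B$. The distribution $q_a$ played at the $a$th mistake attains $F_{a-1}$. By first-order optimality, every distribution $q$ satisfies
\[
q^\top A_aq\ge F_{a-1}+(q-q_a)^\top A_{a-1}(q-q_a)+\ip q{z_a}^2~.
\]
Writing $\ip{q_a}{z_a}=\ip{q_a-q}{z_a}+\ip q{z_a}$ and applying the Cauchy--Schwarz inequality,
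\[
\sigma^2<\ip{q_a}{z_a}^2\le\big(z_a^\top A_{a-1}^{-1}z_a+1\big)\Big((q-q_a)^\top A_{a-1}(q-q_a)+\ip q{z_a}^2\Big)~.
\]
Hence $F_a\ge F_{a-1}+\sigma^2/(1+z_a^\top A_{a-1}^{-1}z_a)$. By Lemma~\ref{lem:det}, the denominator is below $2$ for at least $3N/4$ indices, so $F_N\ge3N\sigma^2/8$. As $N\ge8$, every distribution $q$ has
\[
\sum_{a=1}^N\ip q{z_a}^2\ge 3N\sigma^2/8-\sigma^2\ge N\sigma^2/4~.
\]
Therefore $\min_q\max_{\|\lambda\|_1\le1}\sum_a\lambda_a\ip q{z_a}\ge\sigma/2$, and the minimax theorem gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mistakes}]
Let $S<T$ be the number of completed iterations of the outer loop. Every interval that was ever tested lies in $[S+1]$. The dyadic intervals of one length are disjoint, and there are at most $\log_2T+1\le\Lambda/4$ lengths. Thus
\begin{equation}\label{eq:count}
\text{the number of mistakes is at most }\Lambda^2(S+1)~.
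\end{equation}

For $s\in[S]$ let $u_s=v_{x_s}-v_i$. The test of every dyadic $B\subseteq[S]$ was completed. Let $w_B=\sum_t\lambda_td_t$, with the coefficients of Lemma~\ref{lem:cert}. If $s>\max B$, then $x_s$ agrees with $i$ on all the mistakes of that test. Consequently,
\begin{equation}\label{eq:sep}
\|w_B\|_\alpha\le1~,\qquad
\ip{w_B}{u_s}\ge\frac\sigma2-2\epsilon'~~\text{for }s\in B~,\qquad
|\ip{w_B}{u_s}|\le2\epsilon'~~\text{for }s>\max B~.
\end{equation}

We begin with the second claim, which is trivial for $n>T$. If $\epsilon=0$ and $n\le T$, then $2\epsilon'=2T^{-3}\le\sigma/(9\sqrt{n\Lambda})$. Lemma~\ref{lem:tri}, applied to the pairs $(w_{\{s\}},u_s)$, gives $S<n\Lambda$, and we conclude by \eqref{eq:count}.

For the first claim we may assume $k\le\log_2T\le\Lambda/6$, since otherwise $(\Gamma/\sigma)^\kappa\ge2^k>T$. Set
\[
h=2k~,\qquad\theta=\frac{\sigma}{18\sqrt{h\Lambda}}~,\qquad r=\big\lceil(k/\theta)^\alpha\big\rceil~,\qquad P=h\Lambda^2r~.
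\]
We have $\theta\ge\sigma/(11\Lambda)$ and $\epsilon'\le\sigma(\Gamma^{-1}+T^{-2})$, and so $2\epsilon'\le\theta$. Let $U_s$ be the support of $v_{x_s}$. We bound the number of times that a support repeats, and then the number of distinct supports. When we apply Lemma~\ref{lem:tri} to fewer than $h$ coordinates, we pad with zeros.

\emph{Step 1: each set occurs fewer than $h\Lambda$ times among $U_1,\dots,U_S$.}
Fix a set $U$, and let $C$ be the union of $U$ and the support of $v_i$. Then $|C|\le h$, and every $u_s$ with $U_s=U$ is supported on $C$. By \eqref{eq:sep}, Lemma~\ref{lem:tri} applies to the corresponding pairs $(w_{\{s\}},u_s)$ restricted to $C$.

\emph{Step 2: the sets $U_1,\dots,U_S$ contain no sunflower with $P$ petals.}
Suppose that the indices $s_1<\dots<s_P$ give one. Let $C$ be the union of its core and the support of $v_i$, so again $|C|\le h$. Outside $C$, the vectors $u_{s_1},\dots,u_{s_P}$ have disjoint supports of size at most $k$, and their entries lie in $[-1,1]$.

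Split these indices into $h\Lambda$ consecutive groups of size $r\Lambda$. The interval from the first to the last index of group $a$ is a union of at most $\Lambda$ dyadic intervals. One of them, $B_a$, contains $r$ indices of the group. Write the average of $u_s$ over these $r$ indices as $c_a+e_a$, where $c_a$ is supported on $C$ and $e_a$ is supported outside $C$. The vector $e_a$ has at most $kr$ nonzero entries, each of magnitude at most $1/r$. By H\"older's inequality, whenever $\|w\|_\alpha\le1$,
\[
|\ip w{e_a}|\le(kr)^{1-1/\alpha}/r\le kr^{-1/\alpha}\le\theta~.
\]
For $b>a$, all the indices of group $b$ exceed $\max B_a$. Averaging \eqref{eq:sep} therefore gives
\[
\ip{w_{B_a}}{c_a}\ge\frac\sigma2-2\theta\ge\frac\sigma6~,\qquad
|\ip{w_{B_a}}{c_b}|\le2\theta=\frac\sigma{9\sqrt{h\Lambda}}\quad\text{for }a<b~.
\]
Restricted to $C$, these are $h\Lambda\le T$ pairs that satisfy the hypotheses of Lemma~\ref{lem:tri}, a contradiction.

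\emph{Step 3: counting.}
The two steps and Lemma~\ref{lem:sunflower} give
\begin{equation}\label{eq:S}
S\le h\Lambda\,(kP)^k\le h\Lambda\,\big(2kh\Lambda^2\big)^k(k/\theta)^{\kappa}~.
\end{equation}
Here $h\Lambda\le\Lambda^2/3$, $2kh\Lambda^2\le\Lambda^4$ and $k/\theta\le2\Lambda^2/\sigma$. By \eqref{eq:count}, the number of mistakes is at most $\Lambda^{4+4k}(2\Lambda^2/\sigma)^\kappa\le(\Lambda^{11}/\sigma)^\kappa$.
\end{proof}

\subsection{Combining the trackers}

The \emph{history} of a tracker after round $t$ is a word of length $t$ over $Y\cup\{\bot\}$. Its letter for a round is the loss of the target if that round was a mistake, and $\bot$ otherwise. The play of the tracker in round $t+1$ depends on the target only through this word. Give the letter $\bot$ probability $1-1/T$ and every other letter probability $1/(T|Y|)$, and let the \emph{prior} of a history be the product of the probabilities of its letters. The \emph{cost} $M$ of a run is the natural logarithm of the inverse prior of its final history. Since $|Y|\le3T^3$,
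\begin{equation}\label{eq:cost}
\#\text{mistakes}\le M\le\Lambda\,(1+\#\text{mistakes})~.
\end{equation}
We also use the \emph{exact tracker}, which simply plays its target. Its history is at all times the name of the target, with prior $1/K$. It has accuracy $0$, makes no mistakes, and has cost $\ln K$.

Fix a depth $J\in\{1,\dots,\lfloor\log_2T\rfloor\}$. For every expert and every level $j<J$ we run the tracker of accuracy $2^{-j}$. At level $J$ we run the trackers of accuracy $\sigma_*$, where $\sigma_*\in\{2^{-J},0\}$ is a second parameter. Let $f_t^j(i)$ be the expected loss in round $t$ of the level-$j$ tracker of $i$, and set $f_t^0(i)=0$.

After round $t$, the histories define a tree $\mathcal T_t$. Its nodes at depth $j$ are the classes of experts that have the same histories at levels $1,\dots,j$. The root is $[K]$, and the edges are given by inclusion. For a node $A$ at depth $j\ge1$, let $\pi(A)$ be the prior of its level-$j$ history.

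Given a third parameter $\mu\in(0,1]$, define learning rates and corrected losses, for $j=1,\dots,J$, by
\[
\eta_j=\frac{\min\{1,4^j\mu\}}{9J}~,\qquad
g_t^0=f_t^J~,\qquad g_t^j=g_t^{j-1}+\eta_j\big(g_t^{j-1}-f_t^{j-1}\big)^2~.
\]
The function $f_t^j$ is constant on each node at depth $j$ of $\mathcal T_{t-1}$, so all the $g_t^j$ are constant on each leaf. Finally, define a potential on the nodes of $\mathcal T_t$ by
\begin{equation}\label{eq:phi}
\Phi_t(A)=
\begin{cases}
\sum_{s\le t}g_s^J(i) & \text{if $A$ is a leaf and $i\in A$},\\[3pt]
-\dfrac1{\eta_j}\ln\displaystyle\sum_{A'\text{ child of }A}\pi(A')\,e^{-\eta_j\Phi_t(A')} & \text{if $A$ has depth $j-1<J$}.
\end{cases}
\end{equation}
The resulting procedure is Algorithm~\ref{alg:chain}.

\begin{algorithm}[ht]
\caption{Exponential Weights over Trackers}\label{alg:chain}
\begin{algorithmic}
\STATE \textbf{Parameters}: $J$, $\sigma_*$, $\mu$.
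\FOR{$t=1,2,\dots,T$}
\STATE Walk from the root of $\mathcal T_{t-1}$ to a leaf, moving to a child $A'$ at depth $j$ with probability proportional to $\pi(A')e^{-\eta_j\Phi_{t-1}(A')}$.
\STATE Let $p_t$ be the play of the level-$J$ tracker of that leaf, averaged over the walk.
\STATE Observe $\ell_t$, advance all the trackers, and compute $\mathcal T_t$ and $\Phi_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:chain}
Let $M_j$ be the cost of the level-$j$ tracker of a best expert. On every loss matrix, Algorithm~\ref{alg:chain} has regret
\[
\Regret\le\sigma_*T+3\mu T+12J\sum_{j=1}^JM_j+\frac{9J}\mu\sum_{j=1}^J4^{-j}M_j~.
\]
\end{lemma}

\begin{proof}
We first bound the corrections, omitting the round and the expert from the notation. Since $\sum_j\eta_j\le1/9$, induction on $j$ shows that $|g^{j-1}-f^{j-1}|\le3$ and $0\le g^j-g^0\le9\sum_{a\le j}\eta_a\le1$. Hence $\delta=g^J-g^0\in[0,1]$ satisfies $\delta\le2\sum_j\eta_j(f^J-f^{j-1})^2+\frac29\delta^2$, which gives
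\begin{equation}\label{eq:corr}
g^J\le f^J+\min\Big\{1,~3\sum_{j=1}^J\eta_j\big(f^J-f^{j-1}\big)^2\Big\}~.
\end{equation}

Next we show that the potential of the root grows by at least the loss of the algorithm. Let $\Psi$ be defined on $\mathcal T_{t-1}$ by the recursion \eqref{eq:phi}, but with round $t$ included in the sums at the leaves. We claim that every node $A$ at depth $j$ of $\mathcal T_{t-1}$ satisfies
\begin{equation}\label{eq:step}
\Psi(A)-\Phi_{t-1}(A)\ge\E[g_t^j\mid A]~,
\end{equation}
where the expectation is over the leaf reached by the walk from $A$. At the leaves this is an equality. Suppose that it holds at depth $j$, and let $A$ have depth $j-1$. The value $f=f_t^{j-1}$ is constant on $A$. Put $y=\eta_j(g_t^{j-1}-f)$, so that $|y|\le1/3$ and $\eta_jg_t^j=\eta_jf+y+y^2$. We use the induction hypothesis, Jensen's inequality, and the bound $e^{-y-y^2}\le1-y$ for $|y|\le1/2$:
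\begin{align*}
e^{-\eta_j(\Psi(A)-\Phi_{t-1}(A))}
&=\sum_{A'}\Pr[A'\mid A]\,e^{-\eta_j(\Psi(A')-\Phi_{t-1}(A'))}
\le\E\big[e^{-\eta_jg_t^j}\mid A\big]\\
&\le e^{-\eta_jf}\big(1-\E[y\mid A]\big)\le e^{-\eta_j\E[g_t^{j-1}\mid A]}~.
\end{align*}
This proves \eqref{eq:step}. At the root, its right-hand side is $\E[f_t^J]=\ip{p_t}{\ell_t}$.

Passing from $\mathcal T_{t-1}$ to $\mathcal T_t$ cannot decrease the potential. Precisely, if a node $A$ of $\mathcal T_t$ is contained in the node $\hat A$ of $\mathcal T_{t-1}$ at the same depth, then $\Phi_t(A)\ge\Psi(\hat A)$. At the leaves this is again an equality. For the induction step, consider the children of $A$ that lie in a given child $\hat A'$ of $\hat A$. At their own level they have distinct histories, all extending that of $\hat A'$, so their priors sum to at most $\pi(\hat A')$. By the induction hypothesis, the sum in \eqref{eq:phi} for $\Phi_t(A)$ is then at most the sum for $\Psi(\hat A)$.

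Now $\Phi_0([K])=0$, and so $\sum_t\ip{p_t}{\ell_t}\le\Phi_T([K])$. Let $i$ be the best expert. Keeping in \eqref{eq:phi} only the child that contains $i$, we get
\[
\sum_{t=1}^T\ip{p_t}{\ell_t}\le\sum_{t=1}^Tg_t^J(i)+\sum_{j=1}^J\frac{M_j}{\eta_j}~.
\]
If no tracker of $i$ makes a mistake in round $t$, then $|f_t^J(i)-f_t^{j-1}(i)|\le3\cdot2^{-j}$ for all $j$, and \eqref{eq:corr} gives $g_t^J(i)\le\ell_t(i)+\sigma_*+3\mu$. By \eqref{eq:cost} there are at most $\sum_jM_j$ other rounds, and in those $g_t^J(i)\le\ell_t(i)+3$. The lemma follows from $1/\eta_j\le9J(1+4^{-j}/\mu)$.
\end{proof}

\section{Tuning the Parameters Automatically}\label{sec:tune}

We now prove Theorems~\ref{thm:main} and~\ref{thm:refined}. As in \citet[Section 4]{cohen2017}, we hedge over a grid of parameters. Run one copy of Algorithm~\ref{alg:chain} for every depth $J$, both values of $\sigma_*$, and every $\mu=2^{-a}$ with $a\in\{0,\dots,\lceil\log_2T\rceil\}$. Combine these $N=O(\log^2T)$ copies by Exponential Weights, which loses at most $\sqrt{2T\ln N}$ against the best of them \citep[Theorem 2.2]{cesabianchi2006}. Each round takes $O(K\log T)$ convex quadratic programs in at most $T$ variables and $\tO(K)$ evaluations of exponentials and logarithms, so the running time is polynomial.

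For every $W\ge0$, some $\mu$ in the grid has $\mu T+W/\mu=O(1+W+\sqrt{TW})$. By Lemma~\ref{lem:chain}, the combined algorithm therefore satisfies, for all $J$ and $\sigma_*$ at once,
\begin{equation}\label{eq:master}
\Regret=\tO\Bigg(\sqrt T+\sigma_*T+\sum_{j=1}^JM_j+\sqrt{T\sum_{j=1}^J4^{-j}M_j}\Bigg)~.
\end{equation}

Given $\rho$ with $\max\{\epsilon,1/T\}\le\rho\le1$, let $J(\rho)\ge0$ be the number of integers $j\ge1$ with $2^{-j}\ge\Gamma\rho$. Then $2^{-J(\rho)}<2\Gamma\rho$ and $J(\rho)+1\le\log_2T$. For $j\le J(\rho)$, Lemma~\ref{lem:mistakes} and \eqref{eq:cost} show that the tracker of accuracy $2^{-j}$ has cost $M_j\le2\Lambda(\Gamma2^j)^\kappa$. As $1\le\Gamma2^j\le1/\rho$, this yields
\begin{equation}\label{eq:levels}
M_j\le2\Lambda\rho^{-\kappa}~,\qquad4^{-j}M_j\le2\Lambda\Gamma^2\big(1+\rho^{2-\kappa}\big)\qquad\text{for }j\le J(\rho)~.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
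Let $\rho=\max\{\epsilon,T^{-1/(\kappa+1)}\}$. If $J(\rho)=0$, then $\Regret\le2T\le4\Gamma\rho T$. Otherwise apply \eqref{eq:master} with $J=J(\rho)$ and $\sigma_*=2^{-J}<2\Gamma\rho$. By the choice of $\rho$, each of $\sqrt T$, $\rho^{-\kappa}$ and $\sqrt{T\rho^{2-\kappa}}$ is at most $\rho T$. Hence \eqref{eq:levels} gives $\Regret=\tO(\Gamma\rho T)=\tO(\rho T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:refined}]
If $m=T$ or $m\ge T^{\kappa/(\kappa+1)}+\epsilon T$, the claim follows from Theorem~\ref{thm:main}. Otherwise let $\rho=\max\{\epsilon,m^{-1/\kappa}\}$. It suffices to show that $\Regret=\tO(\sqrt T+m+\rho\sqrt{mT})$. By \eqref{eq:master}, we only need a choice of $J$ and $\sigma_*\le2/T$ for which every level satisfies
\begin{equation}\label{eq:goal}
M_j=\tO(m)~,\qquad4^{-j}M_j=\tO(1+\rho^2m)~.
\end{equation}
For $j\le J(\rho)$ this follows from \eqref{eq:levels}, because $\rho^{-\kappa}\le m$. For $j>J(\rho)$ we have $4^{-j}\le\Gamma^2\rho^2$, so the first bound in \eqref{eq:goal} implies the second.

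If $m=\log_2K$, take $J=J(\rho)+1$ and $\sigma_*=0$. The last level then has cost $\ln K\le m$. If not, then $m=n<\min\{T,\log_2K\}$, and $\epsilon=0$ by assumption. Take $J=\lfloor\log_2T\rfloor$ and $\sigma_*=2^{-J}$. By the second claim of Lemma~\ref{lem:mistakes} and \eqref{eq:cost}, every level has cost at most $2n\Lambda^4$.
\end{proof}

\section{Lower Bound}\label{sec:lower}

The idea is easiest to see for $\alpha=1$. The environment eliminates the experts in $h$ batches, and it has to keep charging the eliminated ones, or else the learner would follow them. With $k$ atoms per expert, any prefix of the batches can be addressed by about $h^{1/k}$ atoms, so the charge can be about $h^{-1/k}$ per round. Eliminating a new batch with the same probability in each round makes the survivors about as costly. The batches last for $h^{1+1/k}$ rounds, which equals $T$ when $h=T^{k/(k+1)}$.

\begin{lemma}\label{lem:prefix}
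Let $H\ge2$ and $k'=\min\{k,\lceil\log_2H\rceil\}$. In dimension $3H$ there are $k$-sparse binary vectors $y_1,\dots,y_H$, binary vectors $Q_1,\dots,Q_H$ with at most $k'H^{1/k}$ ones each, and standard basis vectors $e_1,\dots,e_H$, such that for all $a,s\in[H]$,
\[
\ip{Q_a}{y_s}=\one\{s<a\}~,\qquad\ip{e_a}{y_s}=\one\{s=a\}~.
\]
\end{lemma}

\begin{proof}
Let $b=\lceil H^{1/k}\rceil\ge2$, so that $b^{k'}\ge H$. Take one coordinate for each interval $\{ub^j+1,\dots,(u+1)b^j\}$ that meets $[H]$, where $u\ge0$ and $0\le j<k'$. There are at most $2H+k'\le3H$ of them. Let $y_s$ indicate the $k'$ intervals that contain $s$, and let $e_a$ indicate the interval $\{a\}$. The base-$b$ expansion of $a-1<b^{k'}$ partitions $[a-1]$ into at most $k'(b-1)$ of the intervals. Let $Q_a$ indicate these.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We construct distributions over sparse matrices and match each term of $\Rate$ separately. We use Khintchine's inequality: a sum of $N$ independent uniform signs has expected absolute value at least $\sqrt{N/2}$. Surplus experts are duplicates, and surplus atoms are zero.

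One atom of random signs, with two experts whose codes are $1$ and $-1$, forces regret $\sqrt{T/2}$. If $m<6$, then $\Rate=O(\sqrt T)$ and we are done. So assume $m\ge6$, fix an integer $1\le h\le m/6$, and apply Lemma~\ref{lem:prefix} with $H=h+1$. Then $3H\le n$ and $k'\le\min\{k,\log_2T\}$. Put
\[
\gamma_0=\big(k'H^{1/k}\big)^{-1/\alpha}\ge\frac{h^{-1/\kappa}}{2k'}~,\qquad\gamma=\frac12\max\{\gamma_0,\epsilon\}\le\frac12~,
\]
and note that $\|\gamma_0Q_a\|_\alpha\le1$. The experts are the $2^h\le K$ strings $x\in\{\pm1\}^h$. Given a string $\xi$, let $s(x)$ be the first position in which $x$ differs from $\xi$, with $s(\xi)=H$.

\emph{First environment.}
Draw $\xi$ uniformly. The game passes through stages $a=1,\dots,h$, after which all losses are zero. In a round $t$ of stage $a$, draw a bit $\zeta_t$ that equals $1$ with probability $\gamma$, and set
\[
\ell_t(x)=\gamma\,\one\{s(x)<a\}+\tfrac12\zeta_t\,\one\{s(x)=a\}~.
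\]
The stage ends when $\zeta_t=1$. The matrix is $(k,n,\epsilon)$-sparse with codes $v_x=y_{s(x)}$. Indeed, if $\gamma_0\ge\epsilon$ then $d_t=\gamma Q_a+\frac12\zeta_te_a$ represents it exactly, and otherwise $d_t=\frac12\zeta_te_a$ has error at most $\epsilon/2$. In both cases $\|d_t\|_\alpha\le1$.

The expert $\xi$ has no loss. At the start of any round of stage $a$, the sign $\xi_a$ is uniform given the past losses, the past bits and $\xi_1,\dots,\xi_{a-1}$. So every expert has conditional expected loss at least $\gamma/4$. By Markov's inequality, each round $t\le\lceil h/(2\gamma)\rceil$ belongs to one of the $h$ stages with probability at least $1/2$. The expected regret is therefore at least $\min\{h,\gamma T\}/16$.

For $h=\lfloor\min\{m/6,T^{\kappa/(\kappa+1)}\}\rfloor$ we have $\gamma T\ge Th^{-1/\kappa}/(4k')\ge h/(4k')$, and the regret is $\Omega(\min\{m,T^{\kappa/(\kappa+1)}\}/k')$. For $h=\lfloor m/6\rfloor$ it is $\Omega(\min\{m,\epsilon T\})$. Together these match the second term of $\Rate$.

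\emph{Second environment.}
Let $h=\lfloor m/6\rfloor$. The game has $h$ phases of $\lfloor T/h\rfloor$ rounds, followed by zero losses, and $\xi_a$ is determined at the end of phase $a$. In a round $t$ of phase $a$, draw a uniform sign $\zeta_t$. The experts that agree with $\xi_1,\dots,\xi_{a-1}$ get the loss $\gamma\zeta_tx_a$, and the others get $0$. At the end of the phase, choose $\xi_a$ to minimize $\xi_a\sum_t\zeta_t$, where the sum is over the phase. In hindsight,
\[
\ell_t(x)=\gamma\zeta_t\xi_a\big(\one\{s(x)>a\}-\one\{s(x)=a\}\big)~.
\]
If $\gamma_0\ge\epsilon$, this is represented exactly by $v_x=y_{H+1-s(x)}$ and $d_t=\gamma\zeta_t\xi_a(Q_{H+1-a}-e_{H+1-a})$, and $\|d_t\|_\alpha\le1$. Otherwise $d_t=0$ has error at most $\epsilon/2$.

Every learner has expected loss $0$, while $\xi$ has expected loss at most $-\gamma h\sqrt{\lfloor T/h\rfloor/2}\le-\gamma\sqrt{hT}/2$. The regret is thus $\Omega((m^{-1/\kappa}+\epsilon)\sqrt{mT}/k')$, which matches the third term.
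\end{proof}

\section{Applications}

In this section $\alpha=1$. We compare with a learner who knows the codes, add dense factors that all the experts may share, and then weaken the assumption of sparsity.

\subsection{The price of hidden codes}

Suppose that $\epsilon=0$ and that the learner is shown $V$. After each round it can find some $d_t$ with $\|d_t\|_2\le\|d_t\|_1\le1$ that reproduces $\ell_t$. The codes have Euclidean norm at most $\sqrt k$, so online gradient descent on their convex hull has regret $O(\sqrt{kT})$ \citep{zinkevich2003}. By Theorems~\ref{thm:main} and~\ref{thm:lower}, hiding the codes costs at most logarithmic factors for $k=1$, and a power of $T$ for every fixed $k\ge2$.

\subsection{Common factors}

In the example of funds, it is natural to allow a few market-wide factors that affect every fund and do not count against the norm of $d_t$. These do not change the exponent.

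\begin{corollary}
Suppose that $L$ is entrywise within $\epsilon$ of $L'+DV$, where $D$ and $V$ are as before and $L'\in[-1,1]^{T\times K}$ has rank $\nu\ge1$. Then the algorithm of Theorem~\ref{thm:main} has regret $\tO\big(\nu^{5/2}(T^{k/(k+1)}+\epsilon T)\big)$.
\end{corollary}

\begin{proof}
We may assume $\nu\le T/2$. Choose $\nu$ columns of $L'$ that span a parallelepiped of maximal volume. By Cramer's rule, every column of $L'$ is a combination of these with coefficients in $[-1,1]$; this is the barycentric spanner of \citet{awerbuch2008}. Append these columns to $D$ and the coefficients to $V$.

In the proof of Lemma~\ref{lem:mistakes}, each $w_B$ gains $\nu$ entries in $[-1,1]$ and each $u_s$ gains $\nu$ entries in $[-2,2]$. Put the new coordinates into $C$ in Steps 1 and 2. H\"older's inequality is applied only outside $C$, so both steps hold with $h=2k+\nu$. This multiplies $h$ by a factor $\beta\le2\nu\le T$ and divides $\theta$ by $\sqrt\beta$. The condition $2\epsilon'\le\theta$ holds when $\sigma\ge\beta^{5/2}\Gamma\epsilon$, and the bound \eqref{eq:S} grows by the factor $\beta^{1+3k/2}\le\beta^{5k/2}$. So the first claim of the lemma holds with $\beta^{5/2}\Gamma$ in place of $\Gamma$. The bound in the proof of Theorem~\ref{thm:main} is linear in $\Gamma$.
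\end{proof}

\subsection{Compressible codes}

In sparse estimation one often replaces sparsity by a decay condition, or by a bound on the $1$-norm. Here either change destroys the polynomial rate.

\begin{corollary}
Let $n\ge T$ and $K\ge2^T$, and consider loss matrices $L=DV$ in which the rows of $D$ have $1$-norm at most $1$.
\begin{enumerate}
\item If the $j$th largest magnitude in every code is at most $2^{1-j}$ for all $j$, then the minimax regret is $T\cdot2^{-\Theta(\sqrt{\log T})}$.
\item If every code is only required to have $1$-norm at most $1$, then the minimax regret is $\Omega(T/\log^2T)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first part, let $k=\lceil\sqrt{\log_2T}\rceil$. Keeping the $k$ largest entries of each code shows that $L$ is $(k,n,2^{-k})$-sparse, and Theorem~\ref{thm:main} gives the upper bound. Conversely, a $(k,n,0)$-sparse matrix satisfies the decay condition once its codes are multiplied by $2^{1-k}$. Theorem~\ref{thm:lower} then gives a regret of $\Omega(2^{-k}T^{k/(k+1)}/k)$.

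For the second part, let $k=\lceil\log_2T\rceil$ and multiply the codes by $1/k$. Since $T^{k/(k+1)}\ge T/2$, Theorem~\ref{thm:lower} gives $\Omega(T/k^2)$.
\end{proof}

\section{Discussion and Open Problems}

A hidden sparse dictionary suffices for sublinear regret even when the rank and the covering number of the loss matrix are both of order $T$, and the sparsity determines the exponent.

One range of parameters is not settled: an approximate representation in a small dictionary, that is, $\epsilon>0$ and $n<\min\{T,\log_2K\}$. Theorems~\ref{thm:main} and~\ref{thm:lower} hold there, but they need not match. The obstacle is that Lemma~\ref{lem:tri} in dimension $n$ tolerates errors only of order $\sigma/\sqrt n$, and we do not know how far sparsity improves on this.

We have not tried to optimize the logarithmic factors. For fixed $k$ the lower bound has none, and it is open whether $O(T^{k/(k+1)})$ is achievable for $\epsilon=0$. Finally, our algorithm reads the loss of every expert. It would be interesting to attain the same exponent with access to the experts only through an optimization oracle.

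\appendix

\section{Additional Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:det}}

\begin{proof}
We have $\det A_a=(1+z_a^\top A_{a-1}^{-1}z_a)\det A_{a-1}$. So the determinant never decreases, and it at least doubles at each of the indices in question. The trace of $A_N$ is at most $h(\lambda+4N)$. By the inequality of arithmetic and geometric means,
\[
\det A_N/\det A_0\le(1+4N/\lambda)^h\le(1+T^5)^h<2^{h\Lambda}~.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tri}}

\begin{proof}
Suppose otherwise. Discarding the last pairs, we may take $N=h\Lambda$. Let $\lambda=\sigma^2/(72h)$, which is at least $4T^{-4}$ because $T\ge300$, and let $G_a=\lambda I+\sum_{b>a}c_bc_b^\top$. Then
\[
w_a^\top G_aw_a\le\lambda h+\frac{N\sigma^2}{81h\Lambda}\le\frac{\sigma^2}{36}\le\ip{w_a}{c_a}^2\le\big(w_a^\top G_aw_a\big)\big(c_a^\top G_a^{-1}c_a\big)~.
\]
Thus $c_a^\top G_a^{-1}c_a\ge1$ for all $h\Lambda$ indices $a$. This contradicts Lemma~\ref{lem:det}, applied to the sequence $c_N,\dots,c_1$.
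\end{proof}

\end{document}
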